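# Exact Convergence Rates for Information Bases in Dynamic Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The information basis induced (IBI) algorithm of Wei and Zhang approximates the optimal affine policy of a linear dynamic robust problem by adding one basis matrix per iteration. Its known linear rates are either averages with no explicit factor, or degenerate as a regularization weight $\delta$ vanishes. We characterize, by four scalar conditions, all sequences of values and residual norms that the algorithm can produce before it reaches optimality. Let $R$ bound the size of an optimal policy, let $\mu$ be the sharpness of the problem, and let $M$ bound the dual residuals. If $M$ is finite, the gap decreases with linear factor $\sqrt{1-\mu^2/M^2}$ for every $\delta\ge0$, and our bound is exact for $\delta=0$. If $\delta>0$, then $\lceil108^{1/4}\sqrt{R/(\delta\mu)}\rceil$ matrices give an optimal affine policy, and the constant is sharp when $M$ is unrestricted. We also compare with deterministic rules that see the instance only through restricted bidual problems, in large dimension. Among these, the algorithm is exactly minimax optimal for $\delta=0$ and finite $M$. For every $\delta$, it reaches a gap $\epsilon$ in an optimal number of iterations up to a constant factor, provided $2\max\{\mu,\epsilon/R\}\le M<\infty$.

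**Keywords:** robust optimization, affine policy, information basis, linear convergence, finite termination

## 1 Introduction

In dynamic robust optimization, decisions are made in stages while an adversary reveals the uncertain parameters $\xi$. Restricting the decisions to affine policies $y(\xi)=p_0+T\xi$ turns a linear problem of this kind into a linear program [3]. That program is large, because $T$ can have an entry for every pair of a decision and a parameter. An information basis reduces its size by confining $T$ to the span of a few matrices.

Wei and Zhang [19] generate these matrices one at a time. Their IBI algorithm solves the bidual of the current restricted problem, computes the residual $x_j$ of the solution in the constraints not yet imposed, and turns that residual into the next basis matrix. They give two linear convergence results. Their Theorem 3 states that, for suitable random instances, the expected ratio of consecutive gaps is less than one. Their Theorem 4 adds a quadratic regularizer with a small weight $\delta>0$ and bounds the ratio of consecutive regularized values by

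$$1-\frac{1}{2L/(\delta\|x_j\|)-1},\tag{1}$$

where $L$ is a Lipschitz constant of the dual objective.

The first result has no explicit rate. The second depends on the iterate and tends to one as $\delta\to0$. Neither says whether another design could do better. Our findings can be summarized as follows.

> *With bounded residuals, the algorithm converges linearly at a rate independent of the regularizer. With a regularizer, it terminates after a number of iterations that is the square root of the time scale suggested by (1). Both bounds depend on the conditioning of the instance and not on its dimension, and both are sharp.*

### 1.1 Convergence of Basis Generation

#### 1.1.1 Sparse Affine Policies

Information bases appear in the book [2], and Lu and Sturt [14] study the related notion of entry-wise sparsity. To our knowledge, the results of [19] are the only convergence rates stated for the IBI algorithm. We use the bidual and quotient formulations of that paper.

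#### 1.1.2 Sharp Convex Minimization

The other close work concerns general convex functions. We describe it using the parameters of Section 2.4, with $\kappa=M/\mu$.

For $\delta=0$, the IBI algorithm is the greedy first-order method of Drori and Taylor [6] applied to a value function. They prove the tight bound $MR/\sqrt{t+1}$ when sharpness is not assumed. Under sharpness, subgradient methods converge linearly [8, 16]. Wang [18] proved that the minimax *distance* to the optimal set for subgradient-span methods is $R(1-\kappa^{-2})^{t/2}$. This places the minimax *gap* between $\mu$ and $M$ times that quantity, and restarting [17] gives the iteration count up to a constant. We determine the gap exactly.

For $\delta>0$, each iteration combines a proximal step with a subspace search. The proximal point method terminates on sharp problems [7], within order $R/(\delta\mu)$ steps (see [10]). Without sharpness, accelerated proximal methods have error of order $R^2/(\delta t^2)$ [11], and the exact minimax error is known [1, 13]. Restarting such a method suggests the order $\sqrt{R/(\delta\mu)}$ under sharpness. We prove this order for the IBI algorithm, which uses no restarts and no knowledge of $R$ or $\mu$. We also find its sharp constant and prove a lower bound for other rules.

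Our characterization is in the spirit of the interpolation arguments of [5, 6] and of the prescribed convergence curves for GMRES in [9].

### 1.2 Contributions

We consider linear problems with a polytope as uncertainty set, a feasible constant policy, and a finite optimal affine value.

- We characterize the runs of the algorithm before optimality, for any sequence of weights (Theorem 1). The bound (1) follows from two of the four conditions. No rate can be independent of the conditioning (Corollary 1).
- For finite $M$, we prove a deterministic linear rate for all weights. It is the exact worst case at every iteration when $\delta=0$ (Theorem 2).
- For $\delta>0$, we prove finite termination. When $M$ is unrestricted, we find the exact limit of the worst-case convergence curve as $\delta\to0$ (Theorem 3).
- We prove lower bounds for all deterministic rules based on restricted bidual problems, in large dimension. For $\delta=0$ they match exactly (Theorem 4). In general they match up to a constant factor when $2\max\{\mu,\epsilon/R\}\le M<\infty$ (Theorem 5).
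- When the parameters are known and $2\le\kappa^2<\infty$, the bound of Theorem 2 is also attained with subproblems that do not grow with the basis (Proposition 1).

Section 2 sets up the problem, and Section 3 characterizes the runs of the algorithm. Section 4 derives the rates and lower bounds. Section 5 gives the cheaper implementation, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Matrices carry the Frobenius inner product and norm, and a semicolon stacks rows. We write $\mathbb B$ for the closed unit ball and $(\cdot)_+$ for the positive part. A *flat* is an affine subspace. A set $\mathcal K$ is *symmetric* if $\mathcal K=-\mathcal K$.

### 2.2 Problem Setting

Let $\Xi=\{\xi\in\mathbb R^n\mid B\xi\le b\}$ be a nonempty polytope, and let $A\in\mathbb R^{k\times m}$ and $C\in\mathbb R^{k\times n}$. The problem is

$$\min_{y(\cdot)}\max_{\xi\in\Xi}\ \langle c,\xi\rangle+\langle a,y(\xi)\rangle\qquad\text{s.t.}\quad C\xi-Ay(\xi)\le0\quad\forall\xi\in\Xi.\tag{2}$$

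We use policies $y(\xi)=p_0+T\xi$ with $T$ in a given subspace $\mathcal F\subseteq\mathbb R^{m\times n}$. This subspace encodes time dependence and any other information filter.

**Assumption 1.** Some constant policy is feasible, and the optimal value $z^\star$ over affine policies with $T\in\mathcal F$ is finite.

### 2.3 Quotient Reformulation

Put $\bar A=[a^\intercal;-A]$, $\bar C=[c^\intercal;C]$, and

$$\mathcal U=\{u\ge0\mid A^\intercal u=a\},\qquad \mathcal V=\{[\xi^\intercal;V]\mid \xi\in\Xi,\ BV^\intercal\le bu^\intercal\text{ for some }u\in\mathcal U\}.$$

By linear programming duality in $p_0$, the least cost of a feasible policy with slope $T$ is $\sup_{\bar V\in\mathcal V}\langle\bar C+\bar AT,\bar V\rangle$. It depends on $T$ only through $w=-\bar AT$, which lies in $\mathcal H:=\bar A\mathcal F$.

The *residual* of $\bar V$ is $\operatorname{proj}_{\mathcal H}\bar V$. Define

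$$\mathcal X=\operatorname{proj}_{\mathcal H}\mathcal V,\qquad \psi(x)=\max\{\langle\bar C,\bar V\rangle\mid\bar V\in\mathcal V,\ \operatorname{proj}_{\mathcal H}\bar V=x\}-z^\star.$$

Then $\psi$ is a polyhedral concave function on the polyhedron $\mathcal X$. The excess cost of $w\in\mathcal H$ is

$$f(w)=\sup_{x\in\mathcal X}\ \psi(x)-\langle w,x\rangle .$$

The set $\mathcal W=\{w\mid f(w)=0\}$ of optimal slopes is a nonempty polyhedron, and

$$\psi(x)\le\langle w^\star,x\rangle\qquad\text{for all }x\in\mathcal X,\ w^\star\in\mathcal W.\tag{3}$$

An information basis $\{T_i\}$ corresponds to the subspace $\mathcal L=\operatorname{span}\{\bar AT_i\}$. By duality, its *gap* is

$$\Delta(\mathcal L):=\min_{w\in\mathcal L}f(w)=\max_{x\in\mathcal X\cap\mathcal L^\perp}\psi(x).$$

Taking $\mathcal L=\mathcal H$ shows that $0\in\mathcal X$ and $\psi(0)=0$.

**Definition 1 (Restricted Bidual).** For a flat $\mathcal M=w^0+\mathcal L\subseteq\mathcal H$ and a weight $\delta\ge0$, the problem $Q(\mathcal M,\delta)$ is

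$$\max_{x\in\mathcal X\cap\mathcal L^\perp}\ \psi(x)-\langle w^0,x\rangle-\tfrac\delta2\|x\|^2 .$$

It can equally be written in the variable $\bar V$. It has a solution if $w^0=0$ or if $\mathcal X$ is bounded, and the solution $x$ is unique if $\delta>0$. By the Karush–Kuhn–Tucker conditions, a feasible $x$ is optimal if and only if some *multiplier* $w\in\mathcal M$ satisfies

$$f(w+\delta x)=\psi(x)-\langle w+\delta x,x\rangle.\tag{4}$$

### 2.4 Condition Parameters

**Definition 2.** For $R>0$ and $0<\mu<M\le\infty$, the class $\mathfrak I(R,\mu,M)$ consists of the instances, of any dimension, with

$$\operatorname{dist}(0,\mathcal W)\le R,\qquad f(w)\ge\mu\operatorname{dist}(w,\mathcal W)\quad\forall w\in\mathcal H,\qquad \mathcal X\subseteq M\mathbb B.$$

We write $\kappa=M/\mu$.

Every instance belongs to such a class, because Hoffman's error bound [12] gives a positive $\mu$ for any polyhedral convex function that attains its minimum (see [4]). One can take $M$ finite whenever $\mathcal X$ is bounded, as is assumed in [19].

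One can also take $R\le L$, with $L$ as in (1). Indeed, $\psi(x)\le L\|x\|$ on $\mathcal X$, so the sandwich theorem gives a linear function between the two sides. Its gradient lies in $\mathcal W\cap L\mathbb B$.

### 2.5 Tracking Instances

All our hard instances have one decision and one constraint. Given a symmetric polytope $\mathcal K\subset\mathbb R^n$ and $q\in\mathbb R^n$, the *tracking instance* $\Pi(\mathcal K,q)$ is (2) with

$$\Xi=\mathcal K/\sqrt2,\qquad a=A=1/\sqrt2,\qquad c=-q/\sqrt2,\qquad C=q^\intercal/\sqrt2,\qquad\mathcal F=\mathbb R^{1\times n}.$$

It asks for a decision that always covers the demand $\langle q,\xi\rangle$ and has the least worst-case surplus.

Identify $x\in\mathbb R^n$ isometrically with $-\bar Ax^\intercal\in\mathcal H$, so that $\bar C=q$. Here $\mathcal U=\{1\}$ and $\mathcal V=\{[\xi^\intercal;\xi'^\intercal]\mid\xi,\xi'\in\Xi\}$. The residual of such a matrix is $(\xi'-\xi)/\sqrt2$. Hence

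$$z^\star=0,\qquad\mathcal X=\mathcal K\subseteq\mathcal V,\qquad\psi(x)=\langle q,x\rangle,\qquad f(w)=\max_{x\in\mathcal K}\langle q-w,x\rangle.$$

In particular, $\Pi(\mathcal K,q)\in\mathfrak I(R,\mu,M)$ whenever $\|q\|\le R$ and $\mu\mathbb B\subseteq\mathcal K\subseteq M\mathbb B$.

**Lemma 1.** *Let $0<\mu<M\le\infty$, and let $P\subset M\mathbb B$ be finite. Suppose finitely many slabs $\{x\mid|\langle d,x\rangle|\le\beta\}$ each contain $P$ and satisfy $\mu\|d\|\le\beta$. Then some symmetric polytope $\mathcal K$ with $\mu\mathbb B\cup P\subseteq\mathcal K\subseteq M\mathbb B$ lies in all the slabs.*

*Proof.* Since $\mu<M$, some finite symmetric subset of $M\mathbb B$ contains $P$ and has $\mu\mathbb B$ in its convex hull. Intersect this hull with the slabs, each of which contains $\mu\mathbb B$. □

## 3 The IBI Algorithm and Its Profiles

We allow the weight to vary with the iteration. The two algorithms analyzed in [19] are the cases $\delta_j\equiv0$ and $\delta_j\equiv\delta>0$.

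> **Algorithm 1: IBI Algorithm.**
> Set $\mathcal H_0=\{0\}$. For $j=0,1,\dots$:
> 1. Let $x_j$ be any solution of $Q(\mathcal H_j,\delta_j)$.
> 2. Add a basis matrix $T\in\mathcal F$ with $\bar AT=x_j$, and set $\mathcal H_{j+1}=\mathcal H_j+\operatorname{span}\{x_j\}$.

The residuals are mutually orthogonal. We write $\Delta_t=\Delta(\mathcal H_t)$ for the unregularized gap after $t$ iterations.

**Lemma 2.** *In every run, $\Delta_{j+1}\le\psi(x_j)-\delta_j\|x_j\|^2\le\psi(x_j)\le\Delta_j$. The second quantity equals $f(v_j)$ for some $v_j\in\mathcal H_{j+1}$ with $\langle v_j,x_j\rangle=\delta_j\|x_j\|^2$.*

*Proof.* Let $w_j\in\mathcal H_j$ be a multiplier, and put $v_j=w_j+\delta_jx_j$. Since $w_j\perp x_j$, (4) gives the value of $f(v_j)$, which is at least $\Delta_{j+1}$. The last inequality holds because $x_j\in\mathcal X\cap\mathcal H_j^\perp$. □

**Definition 3 (Profile).** Fix $\delta_0,\dots,\delta_t\ge0$. For positive numbers $(\gamma_j,\alpha_j)_{j=0}^t$, put

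$$\beta_j=\gamma_j-\delta_j\alpha_j^2,\qquad q_j=\gamma_j/\alpha_j,\qquad s_j=\sum_{i=j}^tq_i^2,\qquad s_{t+1}=0.$$

The sequence is a *profile* if $\beta_t>0$. A run *realizes* it if $\psi(x_j)=\gamma_j$ and $\|x_j\|=\alpha_j$ for all $j\le t$.

The gap $\Delta_t$ does not depend on $\delta_t$. So if $\Delta_t>0$, we may set $\delta_t=0$, and by Lemma 2 the run then realizes a profile with $\gamma_t=\Delta_t$. We call it *the profile of the run at $t$*.

**Theorem 1.** *A profile is realized by some run on some instance of $\mathfrak I(R,\mu,M)$ if and only if*

$$\begin{aligned}
&\text{(C1)}\quad\gamma_{j+1}\le\beta_j\quad(j<t), &\qquad&\text{(C2)}\quad s_0\le R^2,\\
&\text{(C3)}\quad\alpha_j\le M\quad(j\le t), &&\text{(C4)}\quad\beta_j^2/\alpha_j^2+s_{j+1}\le\beta_j^2/\mu^2\quad(j\le t).
\end{aligned}$$

*In that case it is realized on a tracking instance with $n=t+1$ and $\Delta_j=\gamma_j$ for all $j\le t$.*

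*Proof.* Under (C1), every $\beta_j$ is positive. Then (C4) gives $\alpha_j\ge\mu$ and $s_{j+1}\le\gamma_j^2(\mu^{-2}-\alpha_j^{-2})$. We record the consequence

$$\mu^2s_j\le\gamma_j^2.\tag{5}$$

*Necessity.* Lemma 2 gives (C1), and (C3) is immediate. By (3), every $w^\star\in\mathcal W$ has a component of at least $q_j$ along the unit vector $x_j/\alpha_j$. Bessel's inequality gives (C2).

For (C4), let $w^\star$ be the point of $\mathcal W$ nearest to $v_j$. Then $\|w^\star-v_j\|\le f(v_j)/\mu=\beta_j/\mu$. By (3) and Lemma 2,

$$\langle w^\star-v_j,x_j\rangle\ge\beta_j,\qquad\langle w^\star-v_j,x_i\rangle\ge\gamma_i\quad(i>j).$$

Bessel's inequality now gives (C4).

*Sufficiency.* Let $e_0,\dots,e_t$ be the standard basis of $\mathbb R^{t+1}$. Put

$$q=\sum_iq_ie_i,\qquad d_j'=\sum_{i\ge j}q_ie_i,\qquad d_j=d_j'-\delta_j\alpha_je_j.$$

Apply Lemma 1 to $P=\{\alpha_ie_i\}$ and the slabs $|\langle d_j,x\rangle|\le\beta_j$ and $|\langle d'_j,x\rangle|\le\gamma_j$. The slabs contain $P$ by (C1), since $\langle d_j,\alpha_ie_i\rangle$ equals $0$, $\beta_j$ or $\gamma_i$ according as $i<j$, $i=j$ or $i>j$, and $\langle d_j',\alpha_ie_i\rangle$ equals $0$ or $\gamma_i$. The norm conditions are (C4) and (5). We obtain $\mathcal K$ with $\Pi(\mathcal K,q)\in\mathfrak I(R,\mu,M)$.

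Suppose $\mathcal H_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$. For $x\in\mathcal K\cap\mathcal H_j^\perp$ we have $\psi(x)=\langle d_j',x\rangle\le\gamma_j$ and

$$\psi(x)-\tfrac{\delta_j}2\|x\|^2=\langle d_j,x\rangle+\tfrac{\delta_j}2\alpha_j^2-\tfrac{\delta_j}2\|x-\alpha_je_j\|^2\le\beta_j+\tfrac{\delta_j}2\alpha_j^2.$$

Both bounds are attained at $x=\alpha_je_j$. So this point is a valid choice of $x_j$ and $\Delta_j=\gamma_j$. Induction on $j$ finishes the proof. □

On these instances each regularized solution also solves the unregularized subproblem. They therefore lie in the regime of sufficiently small $\delta$ considered in [19].

**Remark 1.** For a constant weight, the regularized value is $\hat z_j=\gamma_j-\frac\delta2\alpha_j^2$. By (C1), $\hat z_{j+1}\le\hat z_j-\frac\delta2\alpha_j^2$, and by (C2), $\gamma_j\le R\alpha_j$. Together these give (1) with $R$ in place of $L$. Even with the estimate $\alpha_j\ge\mu$ from (C4), the bound (1) only guarantees a halving of $\hat z_j$ every $O(L/(\delta\mu))$ iterations.

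**Corollary 1.** *Let $\epsilon_0>\dots>\epsilon_{n-1}>0$. For every sufficiently small $\delta>0$, there is an instance with $\dim\mathcal H=n$ and $\mathcal X\subseteq\mathbb B$ on which Algorithm 1 with weight $\delta$ has $\Delta_j=\epsilon_j$ for all $j<n$.*

*Proof.* Take $\gamma_j=\epsilon_j$ and $\alpha_j=M=1$. For small $\delta$, (C1) holds and $\beta_{n-1}>0$. Conditions (C2) and (C4) hold for large $R$ and small $\mu$. □

Thus 99% of the gap can remain until the last basis matrix is added. Rotating the instance at random gives an isometry-invariant distribution with the same behavior. Any useful rate must therefore involve the conditioning.

## 4 Algorithm Analysis

The upper bounds in this section use only (C1)–(C4). They apply to $\gamma_t$ in any profile that satisfies these conditions and has $\delta_t=0$.

### 4.1 The Exact Linear Rate

For $M<\infty$, let $r=\lfloor\kappa^2\rfloor$ and

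$$S_t=\begin{cases}t+1,&t<r,\\ r\,(1-\kappa^{-2})^{-(t+1-r)},&t\ge r.\end{cases}$$

Equivalently,

$$S_0=1,\qquad S_{i+1}=\max\{S_i+1,\ S_i/(1-\kappa^{-2})\},\tag{6}$$

because the first entry attains the maximum exactly when $S_i\le\kappa^2-1$.

**Theorem 2.** *Let $M<\infty$. For all weights $\delta_j\ge0$, every run of Algorithm 1 on $\mathfrak I(R,\mu,M)$ satisfies*

$$\Delta_t\le\frac{MR}{\sqrt{S_t}}\qquad\text{and}\qquad\Delta_t\le(1-\kappa^{-2})^{(t-r)/2}\,\Delta_0 .$$

*For each $t$, the first bound is attained when $\delta_j\equiv0$. It is also the limit of the worst case for $\delta_j\equiv\delta$ as $\delta\downarrow0$.*

*Proof.* Assume $\Delta_t>0$ and take the profile of the run at $t$. We have $s_j-s_{j+1}\ge\gamma_j^2/M^2$. By (C1), $\gamma_j\ge\Delta_t$, and by (5), $\gamma_j^2\ge\mu^2s_j$. Hence

$$s_j\ge s_{j+1}+\Delta_t^2/M^2\qquad\text{and}\qquad s_{j+1}\le(1-\kappa^{-2})s_j.\tag{7}$$

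Backward induction with (6) gives $s_0\ge S_t\Delta_t^2/M^2$, and (C2) gives the first bound.

Next, $\Delta_0^2\ge\gamma_0^2\ge\mu^2s_0\ge S_t\Delta_t^2/\kappa^2$. For $t\ge r$ we have $S_t\ge\kappa^2(1-\kappa^{-2})^{-(t-r)}$, because $r>\kappa^2-1$. This gives the second bound, which is trivial for $t<r$.

For sharpness, take $\alpha_j=M$, $\delta_t=0$ and $\gamma_t=\epsilon$. For $j<t$, define backward

$$\beta_j=\max\Big\{\gamma_{j+1},\ M\sqrt{s_{j+1}/(\kappa^2-1)}\Big\},\qquad\gamma_j=\beta_j+\delta M^2.\tag{8}$$

Then (C1), (C3) and (C4) hold. When $\delta=0$, induction shows that $\gamma_j=\max\{\epsilon,M\sqrt{s_{j+1}/(\kappa^2-1)}\}$, so $s_0=S_t\epsilon^2/M^2$ by (6). Thus (C2) holds for $\epsilon=MR/\sqrt{S_t}$. Since $s_0$ is continuous in $\delta$, (C2) also holds for any smaller $\epsilon$ once $\delta$ is small. Theorem 1 realizes these profiles. □

The branch $t<r$ is the bound of [6]. For large $\kappa$ and $t\ge r$, the exact value is about $\sqrt e\,\mu R(1-\kappa^{-2})^{t/2}$.

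As an example, consider a tracking instance on the budget set $\mathcal K=\{x\mid\|x\|_\infty\le1,\ \|x\|_1\le\sqrt n\}$. Here $\mathbb B\subseteq\mathcal K\subseteq n^{1/4}\mathbb B$. So $O(\sqrt n)$ matrices, out of $n$, reduce the gap by any fixed factor.

### 4.2 Finite Termination

Define $\sigma_t=\sum_{j<t}\sqrt{\delta_j}$, $\sigma_\star=108^{1/4}\sqrt{R/\mu}$, and

$$\Psi(\sigma)=\begin{cases}R^2/\sigma^2,&0<\sigma\le\sigma_\star/2,\\[2pt] \frac4{27}\,\mu^2(\sigma_\star-\sigma)_+^2,&\sigma\ge\sigma_\star/2.\end{cases}$$

This function is continuous and nonincreasing, and $\Psi(\sigma)\le R^2/\sigma^2$ for all $\sigma>0$.

**Theorem 3.** *Every run of Algorithm 1 on $\mathfrak I(R,\mu,\infty)$ satisfies $\Delta_t\le\Psi(\sigma_t)$ whenever $\sigma_t>0$. In particular, for $\delta_j\equiv\delta>0$,*

$$\Delta_t=0\qquad\text{for all }t\ge108^{1/4}\sqrt{R/(\delta\mu)}.$$

*For each $\sigma>0$, the worst case of $\Delta_{\lceil\sigma/\sqrt\delta\rceil}$ over this class tends to $\Psi(\sigma)$ as $\delta\downarrow0$. Hence the constant $108^{1/4}$ cannot be lowered.*

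*Proof.* Replacing $(\gamma_j,\alpha_j,\delta_j)$ by $(\gamma_j/\mu,\alpha_j/\mu,\mu\delta_j)$ reduces all claims to the case $\mu=1$. With $\epsilon_\star=2R/\sqrt{27}$, the inverse of $\Psi$ on $(0,\sigma_\star)$ is

$$\Phi(\epsilon)=\begin{cases}R/\sqrt\epsilon,&\epsilon\ge\epsilon_\star,\\ \sigma_\star-\frac12\sqrt{27\epsilon},&0<\epsilon<\epsilon_\star.\end{cases}$$

*Step 1: a weight function.* Fix $\epsilon>0$. We construct a positive continuous function $\omega$ such that $\omega(g)$ is nondecreasing, $\omega(g)/g^2$ is nonincreasing, and

$$\int_0^{R^2}\frac{ds}{\omega(\sqrt s)}=\int_\epsilon^\infty\frac{\omega(g)}{g^2}\,dg=\Phi(\epsilon),\tag{9}$$

$$\Sigma(\gamma):=\int_\epsilon^\gamma\frac{\omega(g)^2}{g^2}\,dg\le\min\{\gamma^2,R^2\}\qquad(\gamma\ge\epsilon).\tag{10}$$

Put $g_1=3\epsilon/2$ and $g_2=R/\sqrt3$. We use the inequality $3g^2-2g^3/\gamma\le\gamma^2$, which holds for $g,\gamma>0$ by the AM–GM inequality.

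If $\epsilon\ge\epsilon_\star$, take $\omega\equiv R\sqrt\epsilon$. Then (9) is immediate. Also $\Sigma(\gamma)=R^2(1-\epsilon/\gamma)\le3g_2^2-2g_2^3/\gamma$, which gives (10).

If $\epsilon<\epsilon_\star$, then $g_1<g_2$. Let $\bar g$ denote the point of $[g_1,g_2]$ nearest to $g$, and take $\omega(g)=\sqrt2\,\bar g^{3/2}$. Splitting at the levels $g_1$ and $g_2$, each integral in (9) equals

$$\sqrt{g_1/2}+2\sqrt2\,(\sqrt{g_2}-\sqrt{g_1})+\sqrt{2g_2}=\Phi(\epsilon).$$

Direct integration gives $\Sigma(\gamma)=3\bar\gamma^2-2\bar\gamma^3/\gamma$, and (10) follows.

*Step 2: the upper bound.* Suppose $\epsilon=\Delta_t>0$, and take the profile of the run at $t$. For $j<t$, (C1) gives

$$\delta_j\gamma_j^2=(\delta_j\alpha_j^2)\,q_j^2\le(\gamma_j-\gamma_{j+1})(s_j-s_{j+1}).$$

By the AM–GM inequality,

$$2\sqrt{\delta_j}\le\frac{s_j-s_{j+1}}{\omega(\gamma_j)}+\frac{\omega(\gamma_j)}{\gamma_j^2}(\gamma_j-\gamma_{j+1})\le\int_{s_{j+1}}^{s_j}\frac{ds}{\omega(\sqrt s)}+\int_{\gamma_{j+1}}^{\gamma_j}\frac{\omega(g)}{g^2}\,dg.$$

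The second inequality uses the two monotonicity properties and $\sqrt{s_j}\le\gamma_j$, which is (5). Summing over $j<t$ and using (C2) and (9) gives $\sigma_t\le\Phi(\Delta_t)<\sigma_\star$. This proves $\Delta_t\le\Psi(\sigma_t)$.

*Step 3: sharpness.* Let $0<\epsilon<\Psi(\sigma)$, and choose $\eta>0$ with $(1+\eta)\sigma<\Phi(\epsilon)$. Put $t=\lceil\sigma/\sqrt\delta\rceil$, $\gamma_t=\epsilon$, $\delta_t=0$ and $\alpha_t=\delta^{-1/4}$. For $j<t$, define $\gamma_j$ and $\alpha_j$ by

$$\int_{\gamma_{j+1}}^{\gamma_j}\frac{\omega(g)}{g^2}\,dg=(1+\eta)\sqrt\delta,\qquad\delta\alpha_j^2=\gamma_j-\gamma_{j+1}.$$

By (9), for small $\delta$ these numbers exist, and all $\gamma_j$ lie in a compact interval that does not depend on $\delta$. Therefore $\gamma_j-\gamma_{j+1}=\Theta(\sqrt\delta)$ uniformly in $j$. It follows that $\min_j\alpha_j\to\infty$, and that $\gamma_j\le(1+\eta)\gamma_{j+1}$ for small $\delta$.

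The Cauchy–Schwarz inequality gives

$$(1+\eta)^2\delta\le\big(\Sigma(\gamma_j)-\Sigma(\gamma_{j+1})\big)\,\frac{\delta\alpha_j^2}{\gamma_j\gamma_{j+1}}.$$

Hence $q_j^2\le(\Sigma(\gamma_j)-\Sigma(\gamma_{j+1}))/(1+\eta)$ for $j<t$. By (10),

$$s_j\le\frac{\min\{\gamma_j^2,R^2\}}{1+\eta}+\epsilon^2\sqrt\delta .$$

Since $\beta_j=\gamma_{j+1}$ for $j<t$ and $\min_j\alpha_j\to\infty$, conditions (C1), (C2) and (C4) hold for small $\delta$. Theorem 1 gives an instance with $\Delta_t=\epsilon$. □

By Remark 1, the bound (1) allows order $L/(\delta\mu)$ iterations for each halving. Theorem 3 removes the entire gap in the square root of that number.

These are bounds on the size of the basis, and they do not measure running time. For large $\delta$, a single subproblem can be as hard as the full affine problem.

### 4.3 The Design Is Minimax Optimal

Theorem 2 of [19] supports the choice of the residual by a symmetry argument on average. We now compare this choice with other rules in the worst case. An optimal slope is by itself a basis of size one, so such a comparison must limit what a rule knows.

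**Definition 4 (Basis Rule).** A *$t$-round rule of width $D$ and weight $\delta$* works as follows.

- In each round $j=0,\dots,t-1$, it names a flat $\mathcal M_j\subseteq\mathcal H$ whose span $\mathcal L_j$ has dimension at most $D$, and a weight $\delta'\in[0,\delta]$.
- It receives an optimal $\bar V$ for $Q(\mathcal M_j,\delta')$, the value $\langle\bar C,\bar V\rangle$, and a multiplier. Any valid answer may be returned.
- At the end, it outputs a subspace $\mathcal L_t$ of dimension at most $D$.

Its choices are deterministic functions of the earlier answers and of $\bar A,\mathcal F,R,\mu,M,z^\star$.

Algorithm 1 is such a rule with $D=t$. The definition also covers rules that add many matrices per round or discard old ones. Taking $\mathcal M_j$ to be a point covers subgradient and proximal queries to $f$.

The next lemma uses the resisting rotations of Nemirovski and Yudin [15] and Wang's idea [18] of gluing one piece per revealed coordinate. The pieces here must also withstand proximal steps and subspace searches.

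**Lemma 3.** *Let a profile with $\delta_j=\delta$ for $j<t$ and $\delta_t=0$ satisfy (C1)–(C3). Suppose that the numbers*

$$\lambda_t=\frac{\mu^2}{\alpha_t^2},\qquad\lambda_j=\frac{\mu^2}{\alpha_j^2}+\frac{\gamma_{j+1}^2}{\beta_j^2}\lambda_{j+1}\quad(j<t)$$

*are all at most one. Let $n\ge(t+1)(D+1)$. Then, for every $t$-round rule of width $D$ and weight $\delta$, there are a tracking instance in $\mathfrak I(R,\mu,M)$ with $n$ parameters and valid answers such that $\Delta(\mathcal L_t)\ge\gamma_t$.*

*Proof.* The recursion and $\beta_j\le\gamma_j$ give, for $j<t$,

$$\lambda_j\gamma_j^2\ge\mu^2q_j^2+\lambda_{j+1}\gamma_{j+1}^2,\qquad(\lambda_j\alpha_j^2-\mu^2)\,\beta_j^2/\alpha_j^2=\lambda_{j+1}\gamma_{j+1}^2.\tag{11}$$

We will choose orthonormal vectors $e_0,\dots,e_t$ as the rule runs. Write $v_i=\langle v,e_i\rangle$, and let $P_i$ be the projection onto $\{e_i,\dots,e_t\}^\perp$. Define

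$$N_i(v)=\max\Big\{\alpha_i|v_i|,\ \sqrt{\mu^2\|P_iv\|^2+\lambda_i\alpha_i^2v_i^2}\Big\},\qquad N=\max_{i\le t}N_i,\qquad q=\sum_{i\le t}q_ie_i.$$

Each $N_i$ is a seminorm, and $\mu\|v\|\le N_t(v)\le N(v)\le M\|v\|$ for $v\neq0$.

*The answers.* Put $E_{-1}=\{0\}$. Once the rule has named $\mathcal L_j$, for $j\le t$, choose a unit vector $e_j\perp E_{j-1}+\mathcal L_j$. Set $E_j=E_{j-1}+\mathcal L_j+\operatorname{span}\{e_j\}$. The bound on $n$ makes this possible.

All later $e_l$ are orthogonal to $E_j$. So the restriction of $N^{(j)}=\max_{i\le j}N_i$ to $E_j$ is already determined, and it is at least $\mu\|\cdot\|$ there. Let $\mathcal K_j\subset E_j$ be its dual unit ball, and let $q^{(j)}=\sum_{i\le j}q_ie_i$.

For $j<t$, solve $Q(\mathcal M_j,\delta')$ with $\mathcal K_j$ in place of $\mathcal X$ and $\langle q^{(j)},\cdot\rangle$ in place of $\psi$. Since $0$ is interior to $\mathcal K_j$ in $E_j$, there are a solution $x$ and a multiplier $w\in\mathcal M_j$ with

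$$\langle v,x\rangle=N^{(j)}(v),\qquad v:=q^{(j)}-w-\delta'x\in E_j.$$

Answer with $\bar V=x$, the value $\langle q^{(j)},x\rangle=\langle q,x\rangle$, and $w$.

*Consistency.* Put $\tilde v=q-w-\delta'x=v+\sum_{i>j}q_ie_i$. We claim that

$$|\langle x,\cdot\rangle|\le N(\cdot)\ \text{ on }\mathbb R^n,\qquad\langle\tilde v,x\rangle=N(\tilde v).\tag{12}$$

The projection onto $E_j$ commutes with every $P_i$, so it does not increase $N_i$ for $i\le j$. As $x\in\mathcal K_j$, this gives the first claim.

For $i\le j$ we have $N_i(\tilde v)=N_i(v)$, and $\langle\tilde v,x\rangle=\langle v,x\rangle$. It remains to show that $N_i(\tilde v)\le N_j(v)$ for $i>j$. Since $w\perp e_j$ and $|\langle x,e_j\rangle|\le N^{(j)}(e_j)=\alpha_j$,

$$v_j\ge q_j-\delta\alpha_j=\beta_j/\alpha_j.$$

The first entry of $N_i(\tilde v)$ is therefore $\gamma_i\le\beta_j\le\alpha_jv_j$. By (11), the square of the second entry is

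$$\begin{aligned}\mu^2\|P_jv\|^2+\mu^2v_j^2+\mu^2\sum_{j<l<i}q_l^2+\lambda_i\gamma_i^2&\le\mu^2\|P_jv\|^2+\mu^2v_j^2+\lambda_{j+1}\gamma_{j+1}^2\\&\le\mu^2\|P_jv\|^2+\lambda_j\alpha_j^2v_j^2.\end{aligned}$$

This proves (12).

*The instance.* Let $P$ consist of $\alpha_te_t$ and the $t$ answers $x$. Each of these points satisfies the first part of (12), and so lies in $M\mathbb B$. Apply Lemma 1 with the $t$ slabs $|\langle\tilde v,\cdot\rangle|\le N(\tilde v)$ to obtain $\mathcal K$. Then $\Pi(\mathcal K,q)\in\mathfrak I(R,\mu,M)$.

On this instance each answer $x$ maximizes $\langle\tilde v,\cdot\rangle$ over $\mathcal K$. This is condition (4), so all answers are valid. Finally, $\alpha_te_t\in\mathcal K\cap\mathcal L_t^\perp$, so $\Delta(\mathcal L_t)\ge\langle q,\alpha_te_t\rangle=\gamma_t$. □

**Theorem 4.** *Consider any $t$-round rule of width $D$ and weight $\delta$, and let $n\ge(t+1)(D+1)$. In each of the following cases, some instance of $\mathfrak I(R,\mu,M)$ with $n$ parameters and some valid answers give the stated bound.*

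1. *If $\delta=0$ and $M<\infty$, then $\Delta(\mathcal L_t)\ge MR/\sqrt{S_t}$.*
2. *If $\delta>0$ and $t+1\le\min\{\kappa^2,\ 3^{1/4}\sqrt{R/(\delta\mu)}\}$, then $\Delta(\mathcal L_t)>0$.*

*Proof.* For 1, use the profile (8) with $\delta=0$ and $\gamma_t=MR/\sqrt{S_t}$. Then $\lambda_j=\mu^2s_j/\gamma_j^2$, which is at most one by (5).

For 2, take $\alpha_j^2=\alpha^2=(t+1)\mu^2$ and $\gamma_j=\gamma_t+(t-j)\delta\alpha^2$. Then $\beta_j=\gamma_{j+1}$ for $j<t$, and $\lambda_j=(t+1-j)/(t+1)\le1$. As $\gamma_t\downarrow0$,

$$s_0\to\delta^2\alpha^2\sum_{i\le t}i^2<\frac{\delta^2\mu^2(t+1)^4}{3}\le R^2.$$

So Lemma 3 applies for a small $\gamma_t>0$. □

For $\delta=0$, Algorithm 1 is therefore exactly minimax optimal at every $t$, although it knows none of the parameters. For $M=\infty$ and $\delta\downarrow0$, its termination bound is asymptotically within a factor $\sqrt6$ of the best possible.

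### 4.4 Iteration Complexity

The two rates combine into one formula that is optimal in all parameters together.

**Theorem 5.** *Let $\epsilon,\delta\ge0$ be not both zero. Put $\nu=\max\{\mu,\epsilon/R\}$ and assume $2\nu\le M<\infty$. Define*

$$\chi=\frac{M^2}{\nu^2},\qquad\Gamma=\frac{R}{\epsilon/\nu+\delta\nu\chi^2},\qquad\tau=1+\min\Big\{\sqrt{\frac R{\delta\nu}},\ \chi\log(2+\Gamma)\Big\},$$

*where the square root is infinite if $\delta=0$. There are absolute constants $c_1,c_2>0$ such that the following hold on $\mathfrak I(R,\mu,M)$.*

1. *Algorithm 1 with $\delta_j\equiv\delta$ has $\Delta_t\le\epsilon$ for all $t\ge c_1\tau$.*
2. *If $t<c_2\tau$ and $n\ge(t+1)(D+1)$, every $t$-round rule of width $D$ and weight $\delta$ has $\Delta(\mathcal L_t)>\epsilon$ for some instance with $n$ parameters and some valid answers.*

*Proof.* *Upper bound.* If $\nu=\epsilon/R$, use $\Delta_t\le R^2/(\delta t^2)$ and $\Delta_t\le MR/\sqrt{t+1}$. If $\nu=\mu$, Theorem 3 gives the first term of the minimum.

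For the second term with $\nu=\mu$, let $j=\lceil2\chi\log(2+\Gamma)\rceil$. Suppose $t>j$ and $\Delta_t>\epsilon$, and take the profile of the run at $t$. By (7), $\sqrt{s_j}\le R/\Gamma$. So the part of the profile from $j$ onward satisfies (C1)–(C4) with $R'=\epsilon/\mu+\delta\mu\chi^2$ in place of $R$.

If $R'\le2\epsilon/\mu$, Theorem 2 gives $t-j<4\chi$. Otherwise $R'\le2\delta\mu\chi^2$, and Theorem 3 gives $t-j<108^{1/4}\sqrt2\,\chi<5\chi$.

*Lower bound.* Since $\mathfrak I(R,\nu,M)\subseteq\mathfrak I(R,\mu,M)$, we may assume $\mu=\nu$, so that $\epsilon\le\mu R$. We apply Lemma 3 with $\gamma_t$ slightly larger than $\epsilon$.

Suppose $\Gamma\le8$. Take $\alpha_j^2=\alpha^2=4(t+1)\mu^2$ and $\gamma_j=\gamma_t+(t-j)\delta\alpha^2$. Then $\lambda_j\le1/4$ and

$$\sqrt{s_0}\le\frac{\gamma_0}{2\mu}=\frac{\gamma_t}{2\mu}+2t(t+1)\delta\mu.$$

So the lemma applies if $t=0$ or $t+1\le\min\{\frac12\sqrt{R/(\delta\mu)},\ \chi/4\}$. This covers all $t$ below a constant multiple of $\tau$.

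Suppose $\Gamma>8$. Take $\alpha_j=M$ and $\beta_j=\theta\gamma_{j+1}$, where $\theta=(1-1/\chi)^{-1/2}$. Then $\lambda_j=1/\chi+(1-1/\chi)\lambda_{j+1}\le1$. By (11) and $\theta-1\ge1/(2\chi)$,

$$\sqrt{s_0}\le\frac{\gamma_0}\mu\le\theta^t\Big(\frac{\gamma_t}\mu+2\delta\mu\chi^2\Big).$$

So the lemma applies if $2\theta^t<\Gamma$. Since $\log\theta\le1/(2\chi-2)$, this includes every $t<2(\chi-1)\log(\Gamma/2)$, a bound that is at least a constant multiple of $\tau$. □

## 5 An Implementation with Constant Cost per Iteration

Algorithm 1 gains a constraint in each iteration, and the experiments in [19] show that this becomes expensive. The penalty variant proposed there has no convergence rate. We show that the bound of Theorem 2 can be kept without the added constraints when the parameters are known.

The method uses the geometrically decaying steps of [8, 18], followed by a phase of constant steps. Fix $t$, and put $\epsilon=MR/\sqrt{S_t}$ and $R_j=\epsilon\sqrt{S_{t-j}}/M$.

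> **Algorithm 2: Decoupled IBI Algorithm.**
> Set $w_0=0$. For $j=0,\dots,t-1$:
> 1. Let $x_j$ maximize $\psi(x)-\langle w_j,x\rangle$ over $\mathcal X$.
> 2. Set $w_{j+1}=w_j+\eta_jx_j$, where $\eta_j=\max\{\epsilon,\mu R_j\}/M^2$.
>
> Return $\mathcal L=\operatorname{span}\{x_0,\dots,x_{t-1}\}$.

Step 1 maximizes each of the $k+1$ rows of $\bar C-w_j$ over $\Xi$, which can be done in parallel. It then solves one linear program over $\mathcal U$ and projects the resulting $\bar V$ onto $\mathcal H$. None of these operations grows with $j$.

**Proposition 1.** *If $2\le\kappa^2<\infty$, Algorithm 2 gives $\Delta(\mathcal L)\le MR/\sqrt{S_t}$ on $\mathfrak I(R,\mu,M)$.*

*Proof.* Inverting (6) gives $R_{j+1}^2=R_j^2-\max\{\epsilon,\mu R_j\}^2/M^2$, with $R_0=R$ and $R_t=\epsilon/M$. All $w_j$ lie in $\mathcal L$. Suppose that $f(w_j)>\epsilon$ for all $j\le t$, and put $\rho_j=\operatorname{dist}(w_j,\mathcal W)$.

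By (3), $\langle w^\star-w_j,x_j\rangle\ge f(w_j)$ for every $w^\star\in\mathcal W$. Hence

$$\rho_{j+1}^2\le\rho_j^2-2\eta_j\max\{\epsilon,\mu\rho_j\}+\eta_j^2M^2.$$

Assume $\rho_j\le R_j$. If $\epsilon\ge\mu R_j$, the right side is at most $R_j^2-\epsilon^2/M^2=R_{j+1}^2$. Otherwise it is at most $\rho_j^2-2\kappa^{-2}R_j\rho_j+\kappa^{-2}R_j^2$. This expression is convex in $\rho_j$, and for $\kappa^2\ge2$ its maximum on $[0,R_j]$ is $(1-\kappa^{-2})R_j^2=R_{j+1}^2$.

By induction $\rho_t\le\epsilon/M$. Since $f$ is $M$-Lipschitz, $f(w_t)\le\epsilon$, a contradiction. □

Algorithm 2 is a rule of weight zero in the sense of Definition 4. By Theorem 4, it is also exactly minimax optimal.

## 6 Conclusion

Four scalar conditions describe all that the IBI algorithm can do before it reaches optimality. With bounded residuals, they yield a linear rate for every regularization weight, and this rate is exact without regularization. With a positive weight, they yield finite termination with an asymptotically sharp constant. They also show that a compact basis is guaranteed only for well-conditioned instances.

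Several questions remain open. For $\delta>0$ and $M=\infty$, the best termination constant over all rules lies between $3^{1/4}$ and $108^{1/4}$, and we have not determined it. Our lower bounds cover only deterministic rules, and the uncertainty sets they use may have many facets. Finally, bounds on $\kappa$ for inventory and network models would turn these results into explicit basis sizes for applications.
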